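\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{goal}{Goal}
\newtheorem{remark}{Remark}
\newcommand{\tp}{^{\mathrm T}}

\begin{document}

\title{A Short Proof of Exponential Convergence of Composite MRAC with
Resetting for Finitely Exciting Regressors and Parameter Jumps That
Precede the Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
Glushchenko, Petrov and Lastochkin on composite adaptive control with
filter resetting. If the unknown parameters stay constant after a reset and
the regressor is finitely exciting, then the tracking and parameter errors
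decay exponentially from the end of the excitation interval until the next
reset, if there is one. The original argument passes the excitation through
two filters and then bounds a scalar regressor and an adaptive gain from
both sides. Here these four propositions are replaced by a null-vector
argument and one logistic inequality. The adaptive law is unchanged and no
assumption is added. As in the original result, the constants depend on the
excitation produced by the trajectory, and an example shows that this is
unavoidable. For a bounded regressor, the same inequality gives exponential
ultimate boundedness when the parameters jump after the reset.
\end{abstract}

\section{Introduction}

Conventional \emph{model reference adaptive control} (MRAC) identifies the
plant uncertainty exponentially fast when the regressor is
\emph{persistently exciting} \cite{NA,IS}. Composite laws with memory
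\cite{CMJ,RBK,Cho} need only \emph{finite excitation} (FE), because they
keep the data of one informative time interval. These data become wrong
when the parameters jump.

Glushchenko, Petrov and Lastochkin \cite{GPL} dealt with this by clearing
all filters at each step of the reference signal. Their scheme combines the
uncertainty filtering of \cite{RBK}, Kreisselmeier's filter \cite{Kr},
\emph{dynamic regressor extension and mixing} (DREM) \cite{DREM} and the
weighted integrator of \cite{Rob}. It produces a scalar regressor $\Omega$,
which enters the adaptive law with a least-squares gain $\Gamma_2$. Their
main result \cite[Theorem~1]{GPL} is exponential convergence under FE when
the jump precedes the reset.

The analysis in \cite{GPL} rests on four propositions. The first two carry
FE through the filters by reference to the literature. The third bounds
$\Omega$ from both sides, and the fourth does the same for $\Gamma_2$.

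Related analyses are of two kinds. The first kind also estimates the gain
and the regressor separately. This is done in \cite{Rob}, where the limit
of the gain is found, and in \cite{IDREM}, where the monotonicity of
$\Omega$ is combined with the gain bounds of \cite{Rob}. A recent example
is \cite{NP}, which bounds the gain by solving the equation for its
inverse. The second kind changes the algorithm. In \cite{SW} the gain is
divided by $\Omega^2$ once $\Omega$ exceeds a threshold, and the
propagation of excitation is a hypothesis. That result concerns a
different law.

The proof below starts from the fact that, in the main case, $\Omega$ and
$\Gamma_2$ act on the errors only through the product
$g=\Gamma_2\Omega^2$. Since $\Omega$ never decreases between resets,
\[
\dot g\ge g(\lambda_1-\lambda_2g),
\]
where $\lambda_1,\lambda_2>0$ are design constants. So $g$ stays away from
zero as soon as it is positive at one instant, and positivity at one
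instant needs no estimate.

The contributions are: 1) a complete proof of \cite[Theorem~1]{GPL} that
uses no bound on $\Gamma_2$, no upper bound on $\Omega$ and no quoted
result on excitation; 2) under the same hypotheses, a decay rate fixed by
the design, with the excitation entering only the prefactor; 3) for a
bounded regressor, a single proof of the ultimate boundedness asserted in
\cite[Theorems~2 and~3]{GPL}, with a different expression for the ultimate
bound.

Sections II and III fix the notation and the problem. Section IV describes
the scheme and the three facts needed about it. Section V states the
theorems, Section VI compares the argument with earlier ones, and Section
VII gives two examples. The proofs of the results of Sections IV and V are
in the Appendix.

\section{Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean norm, $B^\dagger$ the
pseudo-inverse of $B$, and $\operatorname{adj}$ the adjugate. For $c>0$,
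\[
(F_cf)(t)=\int_0^t\exp(-c(t-\tau))f(\tau)\,d\tau
\]
is the solution of $\dot z=-cz+f$, $z(0)=0$. Solutions are locally
absolutely continuous between resets, and differential relations hold
almost everywhere.

\begin{definition}
A signal $\Phi$ is FE over $[0,T]$ if
$\int_0^T\Phi\Phi\tp d\tau\ge\alpha I$ for some $\alpha>0$.
\end{definition}

\begin{definition}\label{def:ges}
Suppose that, for some $\rho,\kappa>0$ and $R\ge0$,
\[
\|\xi(t)\|\le\rho\exp(-\kappa(t-s))\|\xi(s)\|+R,\qquad t\ge s,
\]
with no restriction on the size of $\xi(s)$. Following \cite{GPL}, $\xi$ is
called globally exponentially stable (GES) from time $s$ if $R=0$, and
exponentially ultimately bounded (EUB) in general.
\end{definition}

The dependence of the constants on the excitation is discussed in
Remark~\ref{rem:const}.

\section{Problem Statement}

\subsection{Plant and Reference Model}

The setting is that of \cite{GPL}:
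\begin{align}
\dot x&=Ax+B(u+\Delta),\qquad \Delta=\Theta\tp\Phi(x),\\
\dot x_{ref}&=A_{ref}x_{ref}+B_{ref}r.
\end{align}
Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, the matrices $A,B$
are known, $B$ has full column rank, and $\Theta\in\mathbb R^{p\times m}$
is unknown. Symmetric matrices $P,Q>0$ satisfy
$A_{ref}\tp P+PA_{ref}=-Q$. The signal $\Phi=\Phi(x(t))\in\mathbb R^p$ is
assumed bounded in \cite{GPL}. Unless stated otherwise, it is only taken to
be locally bounded here.

\begin{assumption}\label{as:1}
The reference $r$ is piecewise constant, and each of its steps resets the
filters of Section IV to zero.
\end{assumption}

As in \cite[Remark~4]{GPL}, one reset is taken as the initial time $t=0$.
Let $t_f$ be the next reset, with $t_f=\infty$ if there is none. All
statements concern solutions on $J=[0,t_f)$.

\begin{assumption}
$\Theta$ is piecewise constant, with finitely many jumps in $J$.
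\end{assumption}

\begin{assumption}\label{as:fe}
$\Phi$ is FE over $[0,T]$ for some $T<t_f$.
\end{assumption}

\subsection{Control Law and Error Dynamics}

\begin{assumption}\label{as:4}
There are $K_x,K_r$ with $A+BK_x=A_{ref}$ and $BK_r=B_{ref}$.
\end{assumption}

The control is $u=K_xx+K_rr-u_{ad}$, where $u_{ad}=\hat\Theta\tp\Phi$. The
errors $e=x-x_{ref}$ and $\tilde\Theta=\Theta-\hat\Theta$ then obey
\begin{equation}\label{eq:e}
\dot e=A_{ref}e+B(\Delta-u_{ad})=A_{ref}e+B\tilde\Theta\tp\Phi.
\end{equation}
Let $\xi$ be the vector made of the entries of $e$ and $\tilde\Theta$.

\begin{goal}
For the adaptive law of \cite{GPL}, prove that $\xi$ is GES from time $T$
whenever $\Theta$ is constant on $J$.
\end{goal}

\section{Main Result}

The signals below are those of \cite{GPL}. The constants
$k,l,\sigma,\lambda_1,\lambda_2>0$ and the symmetric matrix $\Gamma_1>0$
are arbitrary.

\subsection{Filtered Uncertainty}

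Put $e_f=F_ke$ and $\Phi_f=F_k\Phi$, and define the measurable signal
\begin{multline}\label{eq:Df}
\Delta_f=B^\dagger\big(e-ke_f-\exp(-kt)e(0)\\
-A_{ref}e_f+BF_ku_{ad}\big).
\end{multline}

\subsection{Scalar Regression}

Extension, mixing and weighted integration give\footnote{This is the filter
\cite[(16)]{GPL}. In \cite[(17)]{GPL} the inner integral is printed with
upper limit $t$ instead of $\tau$. Read literally, that would give
$\Omega\to0$, contrary to \cite[Proposition~3]{GPL}.}
\begin{gather}
\varphi=F_l(\Phi_f\Phi_f\tp),\qquad y=F_l(\Phi_f\Delta_f\tp),
\label{eq:phi}\\
\omega=\det\varphi,\qquad Y=\operatorname{adj}(\varphi)\,y,\\
\dot\Omega=\exp(-\sigma t)\,\omega^2,\qquad
\dot\Upsilon=\exp(-\sigma t)\,\omega Y,\label{eq:Om}
\end{gather}
with $\Omega(0)=0$ and $\Upsilon(0)=0$.

\begin{lemma}\label{lem:reg}
$\Delta_f=F_k\Delta$. If $\Theta$ is constant on $J$, then
$\Upsilon=\Omega\Theta$ on $J$.
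\end{lemma}

\begin{proposition}\label{pr:pos}
Under Assumption~\ref{as:fe}, $\Omega(T)>0$.
\end{proposition}

\subsection{Adaptive Law and Effective Gain}

The law \cite[(18)]{GPL} is
\begin{equation}\label{eq:law}
\begin{aligned}
\dot{\hat\Theta}&=\Gamma_1\Phi e\tp PB
+\Gamma_2\Omega(\Upsilon-\Omega\hat\Theta),\\
\dot\Gamma_2&=\lambda_1\Gamma_2-\lambda_2\Gamma_2^2\Omega^2.
\end{aligned}
\end{equation}
The states $\hat\Theta$ and $\Gamma_2$ are not reset. The scalar $\Gamma_2$
starts from a positive value. Introduce the \emph{effective gain}
$g=\Gamma_2\Omega^2$. Then $\dot\Gamma_2=(\lambda_1-\lambda_2g)\Gamma_2$,
so $\Gamma_2$ remains positive.

\begin{proposition}\label{pr:gain}
Under Assumption~\ref{as:fe}, for $t\in[T,t_f)$,
\[
g(t)\ge\min\{g(T),\lambda_1/\lambda_2\}>0.
\]
\end{proposition}

Neither proposition requires $\Theta$ to be constant.

\section{Stability Analysis}

Write $\langle X,Z\rangle=\operatorname{tr}(X\tp\Gamma_1^{-1}Z)$ and
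$|X|^2=\langle X,X\rangle$. The Lyapunov function is the usual one:
\begin{equation}\label{eq:V}
V=e\tp Pe+|\tilde\Theta|^2,\qquad
\lambda_m\|\xi\|^2\le V\le\lambda_M\|\xi\|^2,
\end{equation}
where $\lambda_m,\lambda_M$ are the extreme eigenvalues of
$\operatorname{diag}(P,\Gamma_1^{-1})$. Let $E=\Omega\Theta-\Upsilon$ be
the regression residual. Away from the jumps of $\Theta$, \eqref{eq:law}
reads
\[
\dot{\tilde\Theta}=-\Gamma_1\Phi e\tp PB-g\tilde\Theta+\Gamma_2\Omega E.
\]
Since
$\langle\tilde\Theta,\Gamma_1\Phi e\tp PB\rangle=e\tp PB\tilde\Theta\tp\Phi$,
the terms of $\dot V$ that contain $\Phi$ cancel, and
\begin{equation}\label{eq:dV}
\dot V=-e\tp Qe-2g|\tilde\Theta|^2
+2\Gamma_2\Omega\langle\tilde\Theta,E\rangle.
\end{equation}
Define
\begin{gather*}
a=\frac{\lambda_{\min}(Q)}{2\lambda_{\max}(P)},\qquad
\rho=\sqrt{\lambda_M/\lambda_m},\\
\kappa=\min\{a,\ \lambda_1/\lambda_2,\ g(T)\}.
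\end{gather*}
The three cases of \cite{GPL} are determined by the time $t_j$ of the last
parameter jump before $t_f$: 1)~$t_j\le0$, or there is no jump;
2)~$0<t_j<T$; 3)~$t_j\ge T$.

\begin{theorem}[Case 1; Theorem 1 of \cite{GPL}]\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:4} hold and let $\Theta$ be constant on
$J$. Then $\kappa>0$, $V$ is nonincreasing on $J$, and for $t\in[T,t_f)$
\begin{equation}\label{eq:ges}
\|\xi(t)\|\le\rho\exp(-\kappa(t-T))\|\xi(T)\|.
\end{equation}
\end{theorem}

\begin{corollary}\label{co:rate}
Under the same hypotheses, \eqref{eq:ges} also holds with $\kappa$ replaced
by $\kappa_*=\min\{a,\lambda_1/\lambda_2\}$ and $\rho$ replaced by
$\rho\,(1+\kappa_*/g(T))^{\kappa_*/\lambda_1}$.
\end{corollary}

\begin{theorem}[Cases 2 and 3]\label{th:2}
Let Assumptions \ref{as:1}--\ref{as:4} hold, let $\Phi$ be bounded on $J$,
and put $s=\max\{T,t_j\}$. Then $\bar E=\sup_J|E|$ is finite, and for
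$t\in[s,t_f)$
\[
\|\xi(t)\|\le\rho\exp(-\kappa(t-s)/2)\|\xi(s)\|
+\bar E\sqrt{\frac{\bar\Gamma}{\kappa\lambda_m}},
\]
where $\bar\Gamma=\max\{\Gamma_2(T),\lambda_1/(\lambda_2\Omega^2(T))\}$.
\end{theorem}

\begin{remark}\label{rem:const}
The constants in \eqref{eq:ges} depend on the trajectory only through
$g(T)$. They are therefore common to all solutions with $g(T)\ge g_0$, for
any fixed $g_0>0$. In \cite{GPL} the corresponding dependence is carried by
the lower bounds $\Omega_{LB}$ and $\Gamma_{2\min}$. Section VII-B shows
that it cannot be removed.
\end{remark}

\begin{remark}
In Case 1, if $\Phi$ is a locally Lipschitz function of $x$, existence of
the solution on all of $J$ need not be assumed. Indeed, $\dot V\le0$ bounds
$e$ and $\hat\Theta$, and hence $x$ and $\Phi$. The filters then have
bounded inputs, and $0<\Gamma_2(t)\le\Gamma_2(0)\exp(\lambda_1t)$. So there
is no finite escape time.
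\end{remark}

\section{Comparison with Known Proofs}

\subsection{Comparison with the Original Analysis}

The proofs of \cite{GPL} are in a separate supplement, which was not
available for this work. The comparison refers to the chain of statements
and the formulas in the paper itself.

The identities in Lemma~\ref{lem:reg} and the function \eqref{eq:V} are
taken from \cite{GPL}, although $k$ and $l$ need not be large. The saving
lies between these two steps. Propositions 1 and 2 of \cite{GPL} invoke
\cite[Lemma~6.8]{NA} and the DREM literature. They and the lower bound in
Proposition 3 of \cite{GPL} are replaced by Proposition~\ref{pr:pos}. The
upper bound on $\Omega$ and both bounds on $\Gamma_2$ are replaced by the
single inequality \eqref{eq:log}.

Nothing is lost in the rate. Whenever $\Omega\ge\Omega_{LB}$ and
$\Gamma_2\ge\Gamma_{2\min}$ on $[T,t_f)$, inequality \eqref{eq:key} below
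also gives the rate $\min\{a,\Gamma_{2\min}\Omega_{LB}^2\}$.

For Cases 2 and 3, the particular bounds \cite[(21)]{GPL} are not claimed.
The identity $Y=\omega\Theta(t)$ of \cite[Lemma~2]{GPL} cannot be exact
across a jump at which $\omega\ne0$, because $Y$ and $\omega$ are
continuous there. Theorem~\ref{th:2} therefore keeps the actual
residual $E$.

\subsection{Comparison with Results on Excitation and Least Squares}

It is known that Kreisselmeier's filter preserves excitation, and
\cite{AUKV} gives quantitative bounds. Proposition~\ref{pr:pos} needs only
the qualitative fact, and its proof is the standard kernel argument for a
Gram matrix.

The monotonicity of $\Omega$ is used in \cite{Rob,IDREM}, and the limit of
the gain found in \cite{Rob} already points to $\lambda_1/\lambda_2$ as the
natural value of $g$. Both papers weight the Lyapunov function by the
inverse gain, as is customary for least squares \cite{IS}. For the
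composite law \eqref{eq:law}, that weight would spoil the cancellation in
\eqref{eq:dV}. The step added here is to apply the monotonicity to the
product $g$, which makes separate estimates unnecessary.

\section{Examples}

These examples are not used in the proofs.

\subsection{Weak Excitation}

The wing-rock experiment of \cite{GPL} uses $\lambda_1=1100$,
$\lambda_2=450$ and $\Gamma_2(0)=1$, and reports values of $\Omega$ as
small as $10^{-69}$. If $\Gamma_2(T)\ge1$ and $\Omega(T)\ge10^{-69}$, the
extra factor in Corollary~\ref{co:rate} is at most
\[
(1+2.45\cdot10^{138})^{1/450}<2.1.
\]
So even such a small regressor costs little in the estimate.

\subsection{The Constants Must Depend on the Trajectory}

Take $n=m=2$, $p=1$, $A=A_{ref}=-I$, $B=B_{ref}=P=I$, $\Gamma_1=1$,
$\Phi=\sin x_1$, $r=x_{ref}=(0,1)\tp$ and $t_f=\infty$. Fix a constant
$\Theta$, the time $T$, $\Gamma_2(0)$ and the other design constants. For
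$i=1,2$,
\[
\dot e_i=-e_i+\tilde\Theta_i\sin e_1,\qquad
\dot{\tilde\Theta}_i=-e_i\sin e_1-g\tilde\Theta_i.
\]
Start from $e(0)=(N,0)\tp$ and $\tilde\Theta(0)=(0,N)$, and let
$N\to\infty$. The estimates below are uniform on each bounded time
interval.

The function $z=\tilde\Theta_1+\cos e_1$ satisfies
\[
\dot z=-(g+\sin^2e_1)(z-\cos e_1),\qquad z(0)=\cos N.
\]
Hence $|z|\le1$ and $|\tilde\Theta_1|\le2$. So $d=e_1-N\exp(-t)$ satisfies
$|d|\le2$ and $|\dot d|\le4$.

Let $\eta=e_2/N$ and $\zeta=\tilde\Theta_2/N$. The sum $\eta^2+\zeta^2$ is
nonincreasing, so it is at most $1$. Also
$g\le\Gamma_2(0)\exp(\lambda_1t)\Omega^2$, and $\Omega$ is bounded
independently of $N$ because $|\Phi|\le1$. Thus $\eta,\zeta,d$ and their
derivatives are bounded independently of $N$.

If $f$ and $\dot f$ are bounded independently of $N$, one integration by
parts against the phase $N\exp(-\tau)$ gives
\[
\int_0^tf\sin e_1\,d\tau=O(1/N),\quad
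\int_0^tf\cos2e_1\,d\tau=O(1/N).
\]
It follows in turn that $\Phi_f\to0$, $g\to0$, $\eta\to0$ and $\zeta\to1$,
while $\int_0^T\Phi^2d\tau\to T/2$.

Therefore all these solutions with large $N$ are FE with the same level
$\alpha=T/4$. Yet $\|\xi(t)\|/N\to\sqrt{1+\exp(-2t)}$, so for every fixed
$t\ge T$
\[
\lim_{N\to\infty}\|\xi(t)\|/\|\xi(T)\|\ge1/\sqrt2.
\]
No single pair of constants in Definition~\ref{def:ges}, with $s=T$ and
$R=0$, serves all of them.

\section{Conclusion and Future Work}

When the parameters stay constant after a reset and the regressor is FE,
the convergence theorem of \cite{GPL} follows from three facts: the
regression is exact, $\Omega(T)$ is positive, and $\Gamma_2\Omega^2$
satisfies a logistic inequality. For a bounded regressor, the last two
facts also give ultimate boundedness after later jumps. A natural next step
is an explicit lower bound for $g(T)$ in terms of $\alpha$, a Lipschitz
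constant of $\Phi$ and the size of the initial data.

\appendices
\section{Proof of the Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Integration by parts gives $F_k\dot e=e-ke_f-\exp(-kt)e(0)$. By
\eqref{eq:Df} and \eqref{eq:e},
\[
\Delta_f=B^\dagger F_k(\dot e-A_{ref}e+Bu_{ad})=F_k\Delta.
\]
A constant $\Theta$ factors out of each integral, so successively
$\Delta_f=\Theta\tp\Phi_f$, $y=\varphi\Theta$, $Y=\omega\Theta$ and
$\Upsilon=\Omega\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:pos}]
Suppose that $\Omega(T)=0$. Since $\omega$ is continuous, \eqref{eq:Om}
gives $\det\varphi(T)=\omega(T)=0$. So for some $v\ne0$,
\[
0=v\tp\varphi(T)v=\int_0^T\exp(-l(T-\tau))(v\tp\Phi_f)^2d\tau.
\]
Then $v\tp\Phi_f\equiv0$ on $[0,T]$, and
$v\tp\Phi=v\tp(\dot\Phi_f+k\Phi_f)=0$ almost everywhere there. This
contradicts FE.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gain}]
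We have $\Gamma_2>0$, $\dot\Omega\ge0$ and $\Omega(T)>0$. So on $[T,t_f)$
the function $g$ is positive and
\begin{equation}\label{eq:log}
\dot g=\dot\Gamma_2\Omega^2+2\Gamma_2\Omega\dot\Omega
\ge g(\lambda_1-\lambda_2g).
\end{equation}
Thus $g$ increases whenever it is below $\lambda_1/\lambda_2$, and it
cannot fall below $\min\{g(T),\lambda_1/\lambda_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
By Lemma~\ref{lem:reg}, $E=0$. Since $e\tp Qe\ge2a\,e\tp Pe$,
\eqref{eq:dV} gives
\begin{equation}\label{eq:key}
\dot V\le-2\min\{a,g\}\,V\le0\quad\text{on }J.
\end{equation}
By Proposition~\ref{pr:gain}, $\min\{a,g\}\ge\kappa>0$ on $[T,t_f)$. Hence
$V(t)\le\exp(-2\kappa(t-T))V(T)$, and \eqref{eq:V} gives \eqref{eq:ges}.
\end{proof}

\section{Proofs of the Additional Results}

\begin{proof}[Proof of Corollary~\ref{co:rate}]
By \eqref{eq:log}, $\frac{d}{dt}(1/g)\le\lambda_2-\lambda_1/g$. With
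$\tau=t-T$, this gives
\[
1/g(t)\le\lambda_2/\lambda_1+\exp(-\lambda_1\tau)/g(T).
\]
Put $\beta=\kappa_*/g(T)$. Then
$\min\{a,g\}\ge\kappa_*/(1+\beta\exp(-\lambda_1\tau))$, so
\begin{align*}
\int_T^t\min\{a,g\}
&\ge\frac{\kappa_*}{\lambda_1}
\ln\frac{\exp(\lambda_1\tau)+\beta}{1+\beta}\\
&\ge\kappa_*\tau-\frac{\kappa_*}{\lambda_1}\ln(1+\beta).
\end{align*}
Now integrate \eqref{eq:key} and use \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
The signals $\Phi$ and $\Delta$ are bounded. Hence so are the filter
outputs $\Phi_f$, $\Delta_f=F_k\Delta$, $\varphi$ and $y$, and the
polynomials $\omega$ and $Y$ in their entries. The weight
$\exp(-\sigma t)$ is integrable, so $\Omega$, $\Upsilon$ and $E$ are
bounded.

For $t\ge T$, the gain $\Gamma_2$ decreases whenever it exceeds
$\lambda_1/(\lambda_2\Omega^2(T))$. Hence $\Gamma_2\le\bar\Gamma$.

Young's inequality gives
\[
2\Gamma_2\Omega\langle\tilde\Theta,E\rangle
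\le g|\tilde\Theta|^2+\Gamma_2|E|^2.
\]
On $(s,t_f)$ there are no jumps, so \eqref{eq:dV} and
Proposition~\ref{pr:gain} yield $\dot V\le-\kappa V+\bar\Gamma\bar E^2$.
Therefore
\[
V(t)\le\exp(-\kappa(t-s))V(s)+\bar\Gamma\bar E^2/\kappa.
\]
Taking square roots and using \eqref{eq:V} completes the proof.
\end{proof}

\end{document}
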